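\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Nash equilibria in permissible quantum extensions of games\\ with at least three players and three strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheme for extending classical games is permissible if renaming the classical strategies changes the extended game only by an isomorphism. We study the Nash equilibria that this requirement allows, for arbitrary states, measurements and strategy sets. Schemes and isomorphisms are assumed not to depend on the payoffs. Suppose that there are $n\geq3$ players with $m\geq3$ strategies each, and that the scheme is permissible and treats the players identically. We prove that each player can then apply any even permutation to his own classical outcome without affecting the others. Hence the only pure profiles that can be equilibrium outcomes are classical Nash equilibria, and in a public goods game nobody contributes more on average than under random play. The equilibrium outcomes of all such schemes form an explicit polytope, each point of which is attained in pure strategies by a finite extension. The impossibility fails for $n=2$ and for $m=2$. For $n\geq3$ and any $m$, an outcome that remains attainable by such schemes under every duplication of strategies is a correlated equilibrium. In the multiplayer Prisoner's Dilemma this leaves only mutual defection. Finally, if identical treatment is weakened to invariance under renumbering of the players, then for fixed $m\geq3$ and closed strategy sets, $\Theta(\log n)$ qubits per player are necessary and sufficient for full cooperation in the public goods game.
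\end{abstract}

\section{Introduction}

Much of the interest in quantum games comes from the hope that quantum strategies can stabilize outcomes which are desirable but unstable in the classical game. In the Eisert-Wilkens-Lewenstein (EWL) scheme, a suitable set of unitary strategies makes mutual cooperation a Nash equilibrium (NE) outcome of the Prisoner's Dilemma (PD) \cite{ewl}. The scheme has a multiplayer version \cite{bh2}, which also admits cooperative equilibria \cite{fh}. These equilibria depend on the chosen set of strategies \cite{bh1,fh}, and similar effects can be obtained by a classical change of the rules \cite{vep} or by a mediator \cite{mt}. A principle is therefore needed to decide which extensions of a game are legitimate.

Fr\k{a}ckiewicz \cite{f} proposed that isomorphic classical games should have isomorphic extensions, and showed that the EWL scheme with all of $\mathsf{SU}(2)$ has this property. Finite extensions of $2\times2$ games with the same property, called permissible, were found in \cite{fs,fgs}. Fr\k{a}ckiewicz, Gorczyca-Goraj, Grzanka, Nowakowska and Szopa \cite{source} computed the pure NE of the PD in five classes of permissible four-strategy extensions. None of these equilibria is fully cooperative, and the authors asked whether mixed strategies come closer to Pareto optimality. Their finding raises a general question. Does invariance itself stand in the way of cooperation, and which outcomes can an invariant extension support?

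The aim of this paper is to answer that question for games with $n\geq3$ players and $m\geq3$ strategies per player. We do not fix a quantization scheme. Apart from permissibility, we assume only that the scheme is \emph{anonymous}: the players have the same strategy set, and exchanging their strategies exchanges their outcomes. This is the property used in \cite[Proposition~2]{source} to show that symmetric games have symmetric extensions. It holds whenever the players have a common set of operations and the state and measurement are symmetric.

We prove that in such a scheme each player can unilaterally apply any even permutation to his classical outcome (Theorem~\ref{th:anon}). In particular, no choice of entanglement, measurement, dimension or strategy set turns a pure profile into an equilibrium outcome unless it is already a classical NE. We then determine all attainable equilibrium outcomes (Theorem~\ref{th:polytope}). Both $n=2$ and $m=2$ are true exceptions (Theorem~\ref{th:dich}), so the format in which quantum games are usually studied is exceptional on two counts. For $n\geq3$ the exception $m=2$ disappears as soon as one strategy is listed twice, and only correlated equilibria survive all duplications (Theorem~\ref{th:ce}). For small schemes, anonymity can be replaced by the original requirement of \cite{f}, in which isomorphisms may also renumber the players (Theorem~\ref{th:small}).

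In \cite{f,fgs} invariance is obtained by letting each player flip his own outcome. Theorems~\ref{th:anon} and~\ref{th:small} show that, under their hypotheses and up to the parity of the permutation, this is the only way to obtain it. Their proofs use commutators to isolate one factor of a product of groups, a standard device that appears, for example, in \cite{ribet}. The distinction between anonymity and invariance under renumbering parallels the notions of symmetry compared in \cite{ham}. Invariance under duplication is used in \cite{bb,brandl} as an axiom on solution concepts. Here the solution concept is fixed and the axioms concern the extension.

Section~2 contains the definitions. Section~3 establishes the structure of permissible schemes. Section~4 describes their equilibria, and Section~5 concludes.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ and $A=\{1,\dots,m\}$, where $n,m\geq2$. A classical game $\Gamma$ is given by payoff functions $u_j\colon A^n\to\mathbb R$, $j\in N$. We extend them linearly to the set $\Delta(A^n)$ of probability distributions and put $D_j=\max u_j-\min u_j$. The uniform distribution on $A^n$ is denoted by $\lambda$. We write $\Sigma$ for the symmetric group of $A$, and $\Sigma^+$ and $\Sigma^-$ for the sets of even and odd permutations.

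A strong isomorphism \cite{ggs,f} is a tuple $\omega=(\tau;\pi_1,\dots,\pi_n)$, where $\tau$ permutes $N$ and $\pi_j\in\Sigma$. It acts on $A^n$, and hence on $\Delta(A^n)$, by
\[
(\omega x)_{\tau(j)}=\pi_j(x_j).
\]
It carries $\Gamma$ to the game $\Gamma^\omega$ in which player $\tau(j)$ has the payoff $u_j\circ\omega^{-1}$. If $\tau=\id$, we call $\omega$ a \emph{relabelling} and omit $\tau$. The relabelling that applies $\pi$ to coordinate $j$ alone is denoted by $\pi^{(j)}$.

\begin{definition}
A \emph{scheme} consists of nonempty sets $S_1,\dots,S_n$ and a map $P\colon S_1\times\dots\times S_n\to\Delta(A^n)$. It assigns to each game $\Gamma$ the game $\Gamma_P$ with strategy sets $S_j$ and payoffs $u_j(P(s))$. The scheme is an \emph{extension} if each $S_j$ contains a copy of $A$, the classical strategies, and $P(x)$ is the point mass at $x$ for all $x\in A^n$.
\end{definition}

\begin{definition}
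A \emph{quantum scheme of local dimension $d$} is given by a state $\varrho$ on $(\mathbb C^d)^{\otimes n}$, a generalized measurement $(E_x)_{x\in A^n}$ and sets $S_j$ of channels on $\mathbb C^d$, with
\[
P(s)(x)=\tr\big(E_x\,(s_1\otimes\dots\otimes s_n)(\varrho)\big).
\]
\end{definition}

Every scheme with at most $d$ strategies per player is a quantum scheme of local dimension $d$. Indeed, each player can rotate a fixed vector to a basis vector naming his strategy, and the measurement can read these names and sample from $P$.

Mixed strategies are taken to have finite support. For quantum schemes this loses nothing, because the average of a distribution on a set of channels lies in the convex hull of that set. The \emph{outcome} $P(\sigma)$ of a mixed profile $\sigma$ is the expectation of $P(s)$. The profile is a NE if $u_j(P(s_j,\sigma_{-j}))\leq u_j(P(\sigma))$ for all $j$ and all $s_j\in S_j$.

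\begin{definition}\label{def:perm}
A family $\varphi$ of bijections $\varphi_j\colon S_j\to S_{\tau(j)}$ is a \emph{lift} of $\omega=(\tau;\pi_1,\dots,\pi_n)$ if
\begin{equation}\label{lift}
P(\varphi(s))=\omega P(s)\quad\text{for all }s,\qquad\text{where }\varphi(s)_{\tau(j)}=\varphi_j(s_j).
\end{equation}
A scheme is
\begin{enumerate}
\item[(i)] \emph{permissible} if every relabelling has a lift;
\item[(ii)] \emph{fully permissible} if every strong isomorphism has a lift;
\item[(iii)] \emph{anonymous} if $S_1=\dots=S_n$ and the identity maps lift $(\tau;\id,\dots,\id)$ for every $\tau$.
\end{enumerate}
A fully permissible extension is \emph{coherent} if the lifts can be chosen so that $\varphi_j(a)=\pi_j(a)$ for all classical strategies $a$.
\end{definition}

Lifts can be composed and inverted, so an anonymous permissible scheme is fully permissible. A lift of $\pi^{(1)}$ may rearrange the strategies of \emph{all} the players. For this reason permissibility alone does not provide player~1 with any particular deviation.

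The lifts in Definition~\ref{def:perm} do not depend on the payoffs, and the same is true of the isomorphisms constructed in \cite{f,fs,fgs}. For finite or countable strategy sets this is no restriction.

\begin{proposition}
A scheme with finite or countable strategy sets is permissible (fully permissible) if and only if $\Gamma_P$ and $(\Gamma^\omega)_P$ are strongly isomorphic for every game $\Gamma$ and every relabelling (strong isomorphism) $\omega$.
\end{proposition}

\begin{proof}
A lift of $\omega$ is a strong isomorphism from $\Gamma_P$ to $(\Gamma^\omega)_P$. For the converse, choose $u_1$ injective on the countable set of all distributions $\omega'P(s)$, where $\omega'$ ranges over the strong isomorphisms. This excludes only countably many hyperplanes. Choose the other payoffs so that the intervals $[\min u_j,\max u_j]$ are pairwise disjoint. A strong isomorphism $\varphi$ from $\Gamma_P$ to $(\Gamma^\omega)_P$ must then renumber the players as $\omega$ does. It satisfies $u_1(\omega^{-1}P(\varphi(s)))=u_1(P(s))$, which gives (\ref{lift}).
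\end{proof}

\begin{example}
Let $J$ be a unitary operator on $(\mathbb C^m)^{\otimes n}$ that commutes with permutations of the tensor factors, and let all players have the same set $S\subseteq\mathsf U(m)$. The EWL-type scheme
\[
P(U_1,\dots,U_n)(x)=\big|\langle x|J^\dagger(U_1\otimes\dots\otimes U_n)J|1\dots1\rangle\big|^2
\]
is anonymous for every such $J$ and $S$. It is a permissible extension, for instance, when $S=\mathsf U(m)$ and $J$ commutes with the permutation matrices acting on each factor.
\end{example}

\begin{example}
Let $c\colon A\to[0,1]$ take both values $0$ and $1$, and let $1<r<n$. The public goods game with contribution levels $c(a)$ has payoffs
\begin{equation}\label{pg}
u_j(x)=\frac rn\sum_{k\in N}c(x_k)-c(x_j).
\end{equation}
Contributing nothing is dominant and gives everybody $0$, while \emph{full cooperation}, in which $c(x_j)=1$ for all $j$, gives everybody $r-1$. For $m=2$ this is an $n$-player PD. We write $\bar c=\frac1m\sum_a c(a)<1$.
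\end{example}

\section{The structure of permissible schemes}

\begin{definition}
Player $j$ \emph{controls} $\pi\in\Sigma$ if for every $s_j\in S_j$ there is $s_j'\in S_j$ such that
\[
P(s_j',s_{-j})=\pi^{(j)}P(s_j,s_{-j})\quad\text{for all }s_{-j}.
\]
\end{definition}

We use the notation $[g,h]=ghg^{-1}h^{-1}$. Every even permutation of a finite set is a commutator of two permutations of that set \cite{ore}.

\subsection{Anonymous schemes}

\begin{theorem}\label{th:anon}
Let $n\geq3$ and let $P$ be an anonymous permissible scheme with strategy set $S$. Then every player controls every even permutation. More precisely, put $P^+=P$. There are an anonymous scheme $P^-$ on $S$ and bijections $h_\pi\colon S\to S$ such that
\begin{equation}\label{structure}
P(h_\pi s_j,s_{-j})=\pi^{(j)}P^{\varepsilon}(s)
\end{equation}
for all $j\in N$, $s\in S^n$, $\varepsilon=\pm$ and $\pi\in\Sigma^\varepsilon$.
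\end{theorem}

\begin{proof}
Let $(\varphi_1,\varphi_2,\varphi_3,\dots,\varphi_n)$ lift $\alpha^{(1)}$, where $\alpha\in\Sigma$. Conjugating by the exchange of players 1 and 2, we see from anonymity that $(\varphi_2,\varphi_1,\varphi_3,\dots,\varphi_n)$ lifts $\alpha^{(2)}$. We compose the first lift with the inverse of the second. With $g_\alpha=\varphi_1\varphi_2^{-1}$, we obtain that
\begin{equation}\label{pair}
(g_\alpha,g_\alpha^{-1},\id,\id,\dots,\id)\quad\text{lifts}\quad(\alpha,\alpha^{-1},\id,\id,\dots,\id).
\end{equation}
Exchanging players 2 and 3 shows that, for every $\beta\in\Sigma$,
\begin{equation}\label{pair2}
(g_\beta,\id,g_\beta^{-1},\id,\dots,\id)\quad\text{lifts}\quad(\beta,\id,\beta^{-1},\id,\dots,\id).
\end{equation}
In each coordinate except the first, one of the tuples (\ref{pair}), (\ref{pair2}) has the identity. Taking their commutator, we find that
\begin{equation}\label{comm}
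([g_\alpha,g_\beta],\id,\dots,\id)\quad\text{lifts}\quad[\alpha,\beta]^{(1)}.
\end{equation}
For even $\pi$, write $\pi=[\alpha,\beta]$ and set $h_\pi=[g_\alpha,g_\beta]$. Then (\ref{structure}) holds for $j=1$, and by anonymity for all $j$.

Now fix a transposition $t\in\Sigma$. Applying (\ref{pair}) with $\alpha=t$ to the profile $(s_1,g_ts_2,s_3,\dots,s_n)$ gives
\[
t^{(1)}P(g_ts_1,s_{-1})=t^{(2)}P(g_ts_2,s_{-2}).
\]
By anonymity the same holds for every pair of players. Thus $P^-(s)=t^{(j)}P(g_ts_j,s_{-j})$ does not depend on $j$, and consequently $P^-$ is anonymous. For odd $\pi$, set $h_\pi=h_{\pi t}\,g_t$. Then
\[
P(h_\pi s_j,s_{-j})=(\pi t)^{(j)}P(g_ts_j,s_{-j})=\pi^{(j)}P^-(s).\qedhere
\]
\end{proof}

\subsection{Schemes of small size}

Without anonymity, renumbering two players may rearrange the strategies of a third, and the cancellation in (\ref{pair}) is lost. We show that a scheme must be large in order to exploit this. Three known facts will be needed.

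\begin{enumerate}
\item[(F1)] If a permutation group on $q$ points has a quotient $\mathbb Z_2^k$, then $q\geq2k$ \cite{kp89}.
\item[(F2)] If $m\geq5$ and a permutation group on $q$ points has a quotient $(\Sigma^+)^k$, then $q\geq mk$. Indeed, the least degree of a faithful permutation representation does not increase on passing to a quotient without nontrivial abelian normal subgroups \cite{kp00}, and it is additive on direct products of simple groups \cite{ep}.
\item[(F3)] If a compact subgroup of $\mathsf{GL}(q,\mathbb R)$ has a continuous homomorphism onto $\mathbb Z_2^k$, then $k\leq3q/2$. Indeed, a compact Lie group has a finite subgroup meeting every connected component \cite{bs}. This subgroup maps onto $\mathbb Z_2^k$, and a finite completely reducible linear group of dimension $q$ is generated by $\lfloor3q/2\rfloor$ elements \cite{kr}.
\end{enumerate}

Let $\widetilde G$ be any group of pairs $(\omega,\varphi)$, with $\varphi$ a lift of $\omega$, in which every strong isomorphism $\omega$ occurs. Let $G$ be the subgroup on which $\omega=(\pi_1,\dots,\pi_n)$ is a relabelling.

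\begin{lemma}\label{lem}
Let $m\geq3$, and suppose that some player does not control some even permutation. Then, on $G$, the bijection $\varphi_1$ determines the signs of $\pi_2,\dots,\pi_n$. If $m\geq5$, it determines $\pi_2,\dots,\pi_n$ themselves.
\end{lemma}

\begin{proof}
Let $\rho\colon G\to\Sigma^n$ be the surjection $(\omega,\varphi)\mapsto\omega$, and let $K_k$ be the normal subgroup of $G$ defined by $\varphi_k=\id$. For $j\neq k$, the projection of $\rho(K_k)$ to the $j$-th factor is a normal subgroup of $\Sigma$. Conjugation by an element of $\widetilde G$ lying over $(\tau;\id,\dots,\id)$ maps $K_k$ onto $K_{\tau(k)}$ and moves factor $j$ to factor $\tau(j)$. Hence this projection is the same group $M$ for all pairs $j\neq k$.

We claim that $[\Sigma^+,M]\neq\Sigma^+$. Suppose otherwise and fix $j$. Call a normal subgroup $B$ of $G$ large if $\pi^{(j)}\in\rho(B)$ for all $\pi\in\Sigma^+$. The group $G$ is large. Let $B$ be large and let $k\neq j$. The subgroup $B\cap K_k$ contains $[B,K_k]$, so its image contains $[\pi,\alpha]^{(j)}$ for all $\pi\in\Sigma^+$ and $\alpha\in M$. Therefore $B\cap K_k$ is large. By induction $\bigcap_{k\neq j}K_k$ is large, which implies that player $j$ controls every even permutation. Since $j$ was arbitrary, this contradicts the hypothesis.

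Every 3-cycle is the commutator of its inverse with a transposition, so $[\Sigma^+,\Sigma]=\Sigma^+$. Thus $M$ is a proper normal subgroup of $\Sigma$, and hence $M\subseteq\Sigma^+$. For $m\geq5$ the group $\Sigma^+$ is simple and nonabelian, and the claim gives $M=\{\id\}$. Accordingly, the homomorphism $(\sgn\pi_2,\dots,\sgn\pi_n)$, or $(\pi_2,\dots,\pi_n)$ when $m\geq5$, is trivial on $K_1$.
\end{proof}

\begin{theorem}\label{th:small}
Let $m\geq3$ and let $P$ be fully permissible. Every player controls every even permutation, provided that one of the following conditions holds:
\begin{enumerate}
\item[(i)] $|S_1|<2(n-1)$;
\item[(ii)] $m\geq5$ and $|S_1|<m(n-1)$;
\item[(iii)] $m\geq5$, $P$ is a coherent extension and $|S_1|<mn$;
\item[(iv)] $P$ is a quantum scheme of local dimension $d$ with closed strategy sets, and $n-1>\frac32d^4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the conclusion fails. In cases (i) and (ii), let $\widetilde G$ consist of all pairs $(\omega,\varphi)$ with $\varphi$ a lift of $\omega$. By Lemma~\ref{lem}, the permutation group induced by $G$ on $S_1$ has a quotient $\mathbb Z_2^{n-1}$. Then (F1) contradicts (i).

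Let $G'$ be the subgroup of $G$ on which $\pi_1=\id$ and $\pi_2,\dots,\pi_n$ are even. If $m\geq5$, the group induced by $G'$ on $S_1$ has a quotient $(\Sigma^+)^{n-1}$, and (F2) contradicts (ii). In case (iii), we form $\widetilde G$ only from the lifts satisfying $\varphi_j(a)=\pi_j(a)$. Then $G'$ fixes the $m$ classical strategies of player~1. Applying (F2) to the remaining strategies gives $|S_1|-m\geq m(n-1)$, which contradicts (iii).

Consider case (iv). To $s_j\in S_j$ we assign the function $\hat s_j\colon s_{-j}\mapsto P(s_j,s_{-j})$. Let $\widehat S_j$ be the set of these functions and $V_j$ its real linear span. The assignment extends linearly to the $d^4$-dimensional real space of Hermiticity-preserving maps. Hence $\dim V_j\leq d^4$ and $\widehat S_j$ is compact. Since $P(s)$ depends only on $\hat s_1,\dots,\hat s_n$, it defines a scheme $\widehat P$ on the sets $\widehat S_j$. The players control the same permutations in $\widehat P$ as in $P$.

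If $\varphi$ lifts $\omega$, then the function assigned to $\varphi_j(s_j)$ arises from $\hat s_j$ by a fixed bijective change of the argument, followed by applying $\omega$ to the values. This operation is linear and invertible. Thus, in $\widehat P$, every $\omega$ has a lift whose components are restrictions of linear isomorphisms $V_j\to V_{\tau(j)}$. Let $\widetilde G$ be formed from all lifts in $\widehat P$ of this kind.

The linear automorphisms of $V_j$ that map the compact spanning set $\widehat S_j$ onto itself form a compact group. Condition (\ref{lift}) is closed, because $\widehat P$ is the restriction of a multilinear map. It follows that $G$ is compact, and so is its image $H\subseteq\mathsf{GL}(V_1)$. By Lemma~\ref{lem}, the continuous surjection $(\sgn\pi_2,\dots,\sgn\pi_n)$ from $G$ to $\mathbb Z_2^{n-1}$ factors through the quotient map $G\to H$. Now (F3) gives $n-1\leq\frac32d^4$, which contradicts (iv).
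\end{proof}

\section{Nash equilibria of permissible extensions}

\subsection{Necessary conditions}

\begin{corollary}\label{cor:nogo}
Let $m\geq3$ and let $P$ satisfy the assumptions of Theorem~\ref{th:anon} or of Theorem~\ref{th:small}. Let $\mu$ be the outcome of a pure or mixed NE of $\Gamma_P$. Then
\begin{equation}\label{stable}
u_j(\pi^{(j)}\mu)\leq u_j(\mu)\qquad\text{for all }j\in N,\ \pi\in\Sigma^+.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] no player would gain if his coordinate in $\mu$ were replaced by an independent uniform one;
\item[(ii)] if $\mu$ is the point mass at $x$, then $x$ is a NE of the classical game $\Gamma$;
\item[(iii)] in the public goods game (\ref{pg}), each player's expected contribution is at most $\bar c$.
\end{enumerate}
\end{corollary}

\begin{proof}
Player $j$ can replace each $s_j$ in the support of his strategy by the corresponding $s_j'$. The outcome becomes $\pi^{(j)}\mu$, which proves (\ref{stable}). For $m\geq3$ the group $\Sigma^+$ is transitive on $A$. This gives (ii), and averaging (\ref{stable}) over $\Sigma^+$ gives (i). In the game (\ref{pg}), the replacement in (i) changes $u_j$ by $(1-r/n)(\mathbb E_\mu c(x_j)-\bar c)$, and (iii) follows.
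\end{proof}

In the anonymous case the conclusion is stable under small violations of invariance. The constant does not depend on $n$, $m$ or the size of the scheme.

\begin{corollary}
Let $n\geq3$ and let $P$ be anonymous. Suppose that for every relabelling there are bijections $\varphi_j$ for which the two sides of (\ref{lift}) are within total variation distance $\delta$ for all $s$. Then every NE outcome $\mu$ satisfies $u_j(\pi^{(j)}\mu)\leq u_j(\mu)+8\delta D_j$ for all $j\in N$ and $\pi\in\Sigma^+$.
\end{corollary}

\begin{proof}
The error in (\ref{lift}) is subadditive under composition. It is unchanged by inversion and by exchanging players. So (\ref{pair}) and (\ref{pair2}) hold with error $2\delta$, and (\ref{comm}) holds with error $8\delta$. The deviation used in Corollary~\ref{cor:nogo} therefore earns at least $u_j(\pi^{(j)}\mu)-8\delta D_j$.
\end{proof}

The next example shows that the bound $mn$ in Theorem~\ref{th:small}(iii) is exact.

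\begin{example}\label{ex:deleg}
Let $S_j=N\times A$, and identify the classical strategy $a$ of player $j$ with $(j,a)$. Suppose that the players choose $(k_j,a_j)$. If $k_1,\dots,k_n$ are distinct, the outcome is the profile $x$ with $x_{k_j}=a_j$. Otherwise it is $\lambda$. The maps $\varphi_j(k,a)=(\tau(k),\pi_k(a))$ lift $(\tau;\pi_1,\dots,\pi_n)$, so this is a coherent extension with $mn$ strategies per player.

In the game (\ref{pg}), let player $j$ choose $(j+1,a^*)$, where $c(a^*)=1$ and addition is modulo $n$. The outcome is full cooperation. Changing $a^*$ can only lower the next player's contribution. Naming a different player gives $(r-1)\bar c<r-1$. Hence this profile is a NE, and its outcome violates (\ref{stable}) when $m\geq3$.
\end{example}

Together with Theorem~\ref{th:small}(iv) and Corollary~\ref{cor:nogo}, this example gives the following.

\begin{corollary}
Let $m\geq3$. Consider fully permissible quantum schemes with closed strategy sets in which the game (\ref{pg}) has a fully cooperative NE. The least number of qubits per player in such a scheme lies between $\frac14\log_2\frac{2(n-1)}3$ and $\lceil\log_2(mn)\rceil$.
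\end{corollary}

\subsection{The set of all equilibrium outcomes}

In an anonymous scheme a player has two further deviations. He can use $h_\pi$ for an odd $\pi$, and he can imitate another player. These two possibilities and their combinations account for all the remaining restrictions.

\begin{theorem}\label{th:polytope}
Let $n\geq3$ and $m\geq3$. For a game $\Gamma$ and $\mu\in\Delta(A^n)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\mu$ is the outcome of a pure or mixed NE of $\Gamma_P$ for some anonymous permissible scheme $P$;
\item[(ii)] $\mu$ is the outcome of a pure NE of $\Gamma_P$ for some anonymous coherent extension $P$ with $m+2n\cdot m!$ strategies per player;
\item[(iii)] there are distributions $\mu^-$ and $\nu^\pm_{jk}$, $j\neq k$, such that $\nu^\pm_{jk}$ is invariant under the exchange of coordinates $j$ and $k$, and, with $\mu^+=\mu$,
\begin{equation}\label{poly}
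u_j(\pi^{(j)}\mu^\varepsilon)\leq u_j(\mu),\qquad u_j(\pi^{(j)}\nu^\varepsilon_{jk})\leq u_j(\mu)
\end{equation}
for all $j\neq k$, $\varepsilon=\pm$ and $\pi\in\Sigma^\varepsilon$.
\end{enumerate}
The distributions $\mu$ with these properties form a convex polytope.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i), and let $\sigma$ be the NE. With $P^\pm$ as in Theorem~\ref{th:anon}, put $\mu^\varepsilon=P^\varepsilon(\sigma)$. Let $\nu^\varepsilon_{jk}$ be the outcome under $P^\varepsilon$ of the profile obtained from $\sigma$ by replacing $\sigma_j$ with $\sigma_k$. Since $P^\varepsilon$ is anonymous, this distribution has the required symmetry. Player $j$ can draw a strategy from $\sigma_j$ or from $\sigma_k$ and then apply $h_\pi$. By (\ref{structure}), the outcome is $\pi^{(j)}\mu^\varepsilon$ or $\pi^{(j)}\nu^\varepsilon_{jk}$, respectively. This proves (iii).

Assume (iii). Let $S$ be the disjoint union of $A$ and $\{+1,-1\}\times N\times\Sigma$. We call the components of a new strategy $(e,k,\kappa)$ its colour, role and key. Classical strategies have no colour. When all players have the same colour $e$ and keys $\kappa_i$, put
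\[
\varepsilon=e\prod_{i\in N}\sgn\kappa_i.
\]
Denote the role of player $i$ by $k_i$. We define the random outcome $x$ by five rules.
\begin{enumerate}
\item[(R1)] If all strategies are classical, then $x$ is the chosen profile.
\item[(R2)] If all players have the same colour and distinct roles, draw $y$ from $\mu^\varepsilon$ and put $x_i=\kappa_i(y_{k_i})$.
\item[(R3)] Suppose that all players have the same colour and exactly one role $j$ is missing, so that one role $k$ is held by two players. Reassign one of these two to role $j$, draw $y$ from $\nu^\varepsilon_{jk}$ and put $x_i=\kappa_i(y_{k_i})$.
\item[(R4)] Suppose that exactly $n-1$ players share a colour and that their roles are distinct. Draw $y$ from $\mu$ and put $x_i=\kappa_i(y_{k_i})$ for these players. The remaining player receives an independent uniform element of $A$.
\item[(R5)] In all other cases, $x$ has distribution $\lambda$.
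\end{enumerate}
By the symmetry of $\nu^\varepsilon_{jk}$, the result of (R3) does not depend on which player is reassigned. The remaining player in (R4) is unique because $n\geq3$. The rules do not refer to the numbering of the players, so they define an anonymous extension.

To lift $\pi^{(j)}$, we multiply the colours of \emph{all} players by $\sgn\pi$. In addition, we replace the key $\kappa$ of player $j$ by $\pi\kappa$, or his classical strategy $a$ by $\pi(a)$. This changes neither the applicable rule nor the value of $\varepsilon$. If $x_j$ is determined by a key or a classical strategy, it is replaced by $\pi(x_j)$. Otherwise $x_j$ is uniform and independent of the other coordinates, so the distribution is invariant under $\pi^{(j)}$. Thus (\ref{lift}) holds. These lifts, together with anonymity, show that the extension is fully permissible and coherent.

The profile in which each player $j$ uses $(+1,j,\id)$ has outcome $\mu$. Let $\pi\in\Sigma^\varepsilon$. A deviation of player $j$ to $(+1,j,\pi)$ gives $\pi^{(j)}\mu^\varepsilon$, and a deviation to $(+1,k,\pi)$ with $k\neq j$ gives $\pi^{(j)}\nu^\varepsilon_{jk}$. Neither is profitable, by (\ref{poly}). Every other deviation leads to (R4) and replaces coordinate $j$ of $\mu$ by an independent uniform one. Since $m\geq3$, the result is the average of $\pi^{(j)}\mu$ over $\pi\in\Sigma^+$, which is not profitable either. This proves (ii).

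Finally, the conditions in (iii) are finitely many linear equations and inequalities in $\mu$, $\mu^-$ and the $\nu^\pm_{jk}$. The set of admissible $\mu$ is therefore the projection of a polytope.
\end{proof}

Thus, for $n,m\geq3$, mixed strategies add no equilibrium outcomes once the anonymous permissible extension may be chosen freely. Taking all distributions in (iii) equal to $\lambda$ shows that $\lambda$ is always attainable. So the bound $\bar c$ in Corollary~\ref{cor:nogo}(iii) is attained. For equally spaced contribution levels, the greatest total equilibrium payoff over all anonymous permissible schemes is exactly half of the optimum.

\subsection{Two players or two strategies}

For outcomes that every player weakly prefers to random play, we can compare all formats.

\begin{theorem}\label{th:dich}
Suppose that $u_j(\mu)\geq u_j(\lambda)$ for all $j\in N$.
\begin{enumerate}
\item[(i)] If $n\geq3$ and $m\geq3$, then $\mu$ is a NE outcome in some anonymous permissible extension if and only if it satisfies (\ref{stable}).
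\item[(ii)] If $n=2$ or $m=2$, then $\mu$ is a pure NE outcome in some finite anonymous coherent extension.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), necessity is Corollary~\ref{cor:nogo}. Sufficiency follows from Theorem~\ref{th:polytope} with $\mu^-=\nu^\pm_{jk}=\lambda$.

For $m=2$, take the strategies from the proof of Theorem~\ref{th:polytope}. Keep (R1) and (R2), with $\mu^-=\lambda$, and use $\lambda$ in all other cases. The same maps as before are lifts. The only key other than $\id$ is odd, so every unilateral deviation from the profile $((+1,j,\id))_{j\in N}$ gives $\lambda$.

For $n=2$, add to $A$, as new strategies, the finitely many images of $\mu$ under strong isomorphisms. Write $\nu^T$ for $\nu$ with its coordinates exchanged. Put $P(\nu,\nu^T)=\nu$, keep the classical outcomes on $A^2$, and use $\lambda$ elsewhere. This extension is anonymous. To lift $(\pi_1,\pi_2)$, let $\varphi_j$ act as $\pi_j$ on $A$, and put $\varphi_1(\nu)=(\pi_1,\pi_2)\nu$ and $\varphi_2(\nu)=(\pi_2,\pi_1)\nu$. The profile $(\mu,\mu^T)$ has outcome $\mu$, and every unilateral deviation gives $\lambda$.
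\end{proof}

Part (ii) applies to mutual cooperation in the standard PD of \cite{source}, since $3>9/4$. The extensions constructed here are not claimed to be two-qubit EWL extensions. They show that in this format invariance alone does not exclude cooperation.

\begin{example}
Condition (\ref{stable}) cannot be extended to odd permutations. Let $n\geq3$, $m=3$ and $u_j(x)=w(x_j)$ with $w=(0,1,4)$. Let the coordinates of $\mu$ be independent with distribution $(\frac13,0,\frac23)$. Then $u_j(\mu)=\frac83>\frac53=u_j(\lambda)$, and the two 3-cycles give payoffs $\frac13$ and $2$. By Theorem~\ref{th:dich}(i), $\mu$ is attainable, although exchanging the first two strategies would give the payoff $3$.
\end{example}

Table~\ref{tab} collects the consequences for the public goods game.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|}
\hline
Class of schemes & Conditions & Full cooperation\\
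\hline
anonymous, permissible & $n\geq3$ and $m\geq3$ & impossible\\
anonymous, permissible & $n=2$ or $m=2$ & possible\\
\hline
coherent extensions & $m\geq5$, fewer than $mn$ strategies & impossible\\
coherent extensions & $mn$ strategies & possible\\
\hline
fully permissible, quantum, closed sets & $m\geq3$ and $d^4<\frac23(n-1)$ & impossible\\
fully permissible, quantum, closed sets & $d\geq mn$ & possible\\
\hline
\end{tabular}
\caption{Existence of a scheme in which the game (\ref{pg}) has a fully cooperative NE.}\label{tab}
\end{table}

\subsection{Duplicated strategies and the Prisoner's Dilemma}

Permissibility is motivated by the wish that results should not depend on how a game is written down. Listing a strategy twice is another way of rewriting a game, and it changes $m$. We now ask which outcomes are insensitive to this as well.

\begin{definition}
A \emph{presentation} of $\Gamma$ is a game $\Gamma'$ with a finite strategy set $A'$ and payoffs $u_j\circ f$, where $f=(f_1,\dots,f_n)$ and each $f_j\colon A'\to A$ is onto. A distribution $\mu$ is an \emph{unambiguous outcome} of $\Gamma$ if, for every presentation $\Gamma'$, there are an anonymous permissible scheme $P$ and a NE outcome $\mu'$ of $\Gamma'_P$ with $f\mu'=\mu$.
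\end{definition}

The scheme may be different for each presentation. Recall that $\mu$ is a correlated equilibrium \cite{aumann} if
\begin{equation}\label{ce}
\sum_{x:\,x_j=a}\mu(x)\big(u_j(b,x_{-j})-u_j(x)\big)\leq0\qquad\text{for all }j\in N,\ a,b\in A.
\end{equation}
Equivalently, no player gains by applying any map $A\to A$ to his coordinate.

\begin{theorem}\label{th:ce}
Let $n\geq3$ and $m\geq2$. Every unambiguous outcome of $\Gamma$ is a correlated equilibrium of $\Gamma$. Conversely, every correlated equilibrium that is invariant under permutations of the coordinates is an unambiguous outcome.
\end{theorem}

\begin{proof}
Let $\mu$ be unambiguous, and fix $j$ and $a\neq b$. Consider the presentation in which, for every player, $b$ is replaced by $q\geq2$ copies. It has at least three strategies, so its equilibrium outcome $\mu'$ satisfies (\ref{stable}). Choose a copy $b''$ that player $j$ receives with probability at most $1/q$, and another copy $b'$. Apply the 3-cycle $a\mapsto b'\mapsto b''\mapsto a$ to coordinate $j$.

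The step $a\mapsto b'$ changes the payoff of player $j$ by the left-hand side of (\ref{ce}). The step $b'\mapsto b''$ changes nothing, and the step $b''\mapsto a$ costs at most $D_j/q$. By (\ref{stable}), the left-hand side of (\ref{ce}) is at most $D_j/q$. Letting $q\to\infty$ proves the first assertion.

Now let $\mu$ be a correlated equilibrium that is invariant under permutations of the coordinates, and fix a presentation. Choose maps $\iota_j\colon A\to A'$ with $f_j\iota_j=\id$, and let $\mu'$ be the image of $\mu$ under $(\iota_1,\dots,\iota_n)$. Put $\mu^-=\mu'$. Let $\nu^\pm_{jk}$ be the image of $\mu$ under the same tuple with $\iota_j$ replaced by $\iota_k$. It is invariant under the exchange of coordinates $j$ and $k$.

For these distributions, each left-hand side in (\ref{poly}) is the payoff that player $j$ obtains in $\Gamma$ by applying $f_j\pi\iota_j$ or $f_j\pi\iota_k$ to his coordinate of $\mu$. So $\mu'$ satisfies condition (iii) of Theorem~\ref{th:polytope} in $\Gamma'$, and it is a NE outcome if $|A'|\geq3$. The same construction works for $|A'|=2$. There the assumption of three strategies served only to show that an independent uniform strategy is not profitable, and this holds for every correlated equilibrium.
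\end{proof}

\begin{example}
In any PD with $n\geq3$ players, defection is strictly dominant, so mutual defection is the only correlated equilibrium. By Theorem~\ref{th:ce}, it is the only unambiguous outcome. A single duplicate already excludes full cooperation, by Corollary~\ref{cor:nogo}(i) and (ii). For the PD (\ref{pg}) with defection listed $q\geq2$ times, each player cooperates with probability at most $1/(q+1)$ in every NE of every anonymous permissible scheme.
\end{example}

\section{Conclusions}

With at least three players and three strategies, invariance under relabelling and identical treatment of the players are enough to prevent an extension from stabilizing any pure profile that is not already a classical NE. This obstacle does not depend on the physical resources of the scheme. Theorem~\ref{th:polytope} describes exactly what such schemes can achieve: certain lotteries, which may be better than every classical equilibrium. Those that are not correlated equilibria cease to be attainable when the game is rewritten with suitable duplicates.

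The results concern games of complete information and schemes that do not depend on the payoffs. Their hypothesis is an isomorphism of the extended games, as in \cite{f,fgs}, which is stronger than agreement of their equilibrium outcomes. We have not computed the mixed NE of the particular four-strategy classes of \cite{source}. It also remains open to find the least local dimension that allows full cooperation in a fully permissible quantum scheme with closed strategy sets. For fixed $m\geq3$, our bounds place it between the orders $n^{1/4}$ and $n$.

\end{document}
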